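# How Narrow Can a Neural Network Be and Remain Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work has found the least width at which deep networks are universal approximators. It has also shown that a somewhat larger width suffices to imitate any wide ReLU network, on most inputs, at a polynomial cost in depth. In this paper, we determine the least width at which this cost is polynomial. For $L^p$ approximation on the cube with $d$ inputs and $m$ outputs, it is exactly $\max\{d,m,2\}$ for leaky ReLU and exactly $\max\{d,m,2\}+1$ for ReLU. Thus, in every dimension, ReLU networks of the minimum universal width can need exponential depth, and one more neuron per layer removes the blow-up. We then treat uniform approximation of scalar functions, where the answer for leaky ReLU is exactly $d+1$. For ReLU it is $3$ when $d=1$, and either $d+1$ or $d+2$ otherwise.

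## 1 Introduction

Width and depth are the two basic resources of a neural network. Three theoretical questions concern the balance between them: what is gained by depth, how much width is indispensable, and at what price width can be exchanged for depth.

On the first question, one hidden layer suffices for universal approximation (Cybenko, 1989), but removing layers can increase the size of a network exponentially (Eldan & Shamir, 2016; Telgarsky, 2016). Depth also buys precision. For instance, a ReLU network of size $O(\log(1/\varepsilon))$ approximates $x^2$ within $\varepsilon$ (Yarotsky, 2017).

The second question has sharp answers. Uniform approximation of scalar functions of $d$ variables requires width exactly $d+1$, for both ReLU and leaky ReLU (Hanin & Sellke, 2017; Johnson, 2019; Hwang, 2023). With $m$ outputs, the uniform threshold involves differential topology and is only partly known (Hwang, 2023; Chu & Weinkove, 2026). The $L^p$ threshold for ReLU on all of $\mathbb R^d$ is $\max\{d+1,m\}$ (Park et al., 2021). On the cube it is $\max\{d,m,2\}$ for both activations (Cai, 2023; Kim et al., 2024). A recent preprint (arXiv:2612.08525) gives depth and weight estimates for smooth targets at ReLU width $\max\{d,m\}+1$. None of these results bounds the depth by a polynomial in the size of a given target network.

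The third question, whether such a bound holds, was raised by Lu et al. (2017). The closest result to ours is due to Vardi et al. (2022). They obtain a polynomial bound at width $O(d)$, and also at width $d+2$ once $d$ is not too small. Their approximation holds with high probability over the input, while their exact construction is efficient only for shallow targets. This leaves open what happens at the minimum widths, and what happens when every input must be approximated. Our goal is to find the least *efficient* width, meaning one that allows depth polynomial in the size of the target and in $\log(1/\varepsilon)$. We prove the last column of the following table.

| Activation | Norm on $[0,1]^d$ | Least universal width | Least efficient width |
|---|---|---|---|
| leaky ReLU | $L^p$, $p<\infty$ | $\max\{d,m,2\}$ | $\max\{d,m,2\}$ |
| ReLU | $L^p$, $p<\infty$ | $\max\{d,m,2\}$ | $\max\{d,m,2\}+1$ |
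| leaky ReLU | uniform, $m=1$ | $d+1$ | $d+1$ |
| ReLU | uniform, $d=m=1$ | $2$ | $3$ |
| ReLU | uniform, $d\ge2$, $m=1$ | $d+1$ | $d+1$ or $d+2$ |

## 2 Related Background

We fix our conventions for networks, define efficiency, and state the earlier results that we use.

### 2.1 Feedforward Neural Networks

A network with activation $\sigma$ and depth $L$ is a map
$$F=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\mathbb R^d\to\mathbb R^m,$$
where the $A_l$ are affine and $\sigma$ acts on each coordinate. It has width $w$ if each of its $L$ hidden layers has at most $w$ neurons.

### 2.2 Activation Functions

The ReLU is $t_+=\max\{t,0\}$. The leaky ReLU is $\max\{t,\alpha t\}$, with one fixed slope $0<\alpha<1$.

### 2.3 Efficient Widths

**Definition 1 (Target).** A *target of size $s$* is a function computed by a ReLU network of any shape with at most $s$ weights and biases, zero entries included, each of absolute value at most $2^s$.

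**Definition 2 (Efficient width).** Fix $\sigma,d,m$ and $1\le p\le\infty$. Width $w$ is *efficient in $L^p$* if there is a polynomial $Q$ with the following property. For every target $f$ of size $s$ and every $0<\varepsilon<1/2$, some network $F$ with activation $\sigma$, width $w$ and depth at most $Q(s+\log(1/\varepsilon))$ satisfies $\|F-f\|_{L^p([0,1]^d)}\le\varepsilon$.

The weights of $F$ are not restricted. In our upper bounds $Q$ depends only on $\alpha$, and in particular not on $d$ or $m$. Since targets are dense, an efficient width must be universal, so the following theorem applies.

**Theorem 3 (Cai, 2023; Johnson, 2019).** Leaky ReLU networks of width less than $\max\{d,m,2\}$ are not dense in $L^p([0,1]^d,\mathbb R^m)$ for $1\le p<\infty$. Those of width $d$ are not dense in $C([0,1]^d)$.

For $d=1$, the second statement holds because networks of width one are monotone.

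### 2.4 Reversible Circuits and Oscillatory Integrals

Boolean gates have at most two inputs, and $\oplus$ denotes bitwise addition modulo two.

**Proposition 4 (Bennett, 1973; Toffoli, 1980).** Suppose $g:\{0,1\}^{k_1}\to\{0,1\}^{k_2}$ has a Boolean circuit with $C$ gates. Then some sequence of $O(C+k_2)$ reversible gates, each acting on at most three bits, maps $(y,y',0^C)$ to $(y,y'\oplus g(y),0^C)$ for all $y,y'$.

**Proposition 5 (van der Corput; see Stein, 1993, Chapter VIII).** There is an absolute constant $C_0$ such that, for all real $a_0,a_1,a_2$,
$$\Big|\int_{-1/2}^{1/2}\cos(a_2u^2+a_1u+a_0)\,du\Big|\le C_0\max\{|a_1|,|a_2|\}^{-1/2}.$$

## 3 Main Theoretical Results

### 3.1 Notations

We write $|\cdot|$ for the maximum norm of a vector and $\mathbf 1$ for the vector of ones. We set $\beta=1-\alpha$. When constructing ReLU networks, we take $\alpha=1/2$.

The tent map on $[0,1]$ is $T(x)=2x_+-4(x-\frac12)_+$, and its iterates are $T^n(x)=\operatorname{dist}(2^nx,2\mathbb Z)$. The *support* of a homeomorphism is the closure of the set of points that it moves. An assignment such as $x_i\gets x_i+h(x_j)$ denotes the map that changes only the named coordinate.

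### 3.2 Theoretical Results

We first construct $L^p$ approximations, then prove the lower bounds for ReLU, and finally turn to the uniform norm. All three parts use the following elementary maps.

**Definition 6 (Bend).** A *bend* of $\mathbb R^w$ is a map $B_v(x)=x+\ell(x)_+v$, where $\ell(x)=a\cdot x+a_0$ is nonconstant. Its *ratio* is $1+a\cdot v$. Let $\mathcal G_w$ consist of all compositions of invertible affine maps and bends of ratio $\alpha$, $1$ or $1/\alpha$. The *length* of an element is the least number of bends in such a composition.

If $B_{v'}$ has ratio $\lambda'>0$ and the same $\ell$ as $B_v$, then $B_v\circ B_{v'}=B_{v'+\lambda'v}$, and the ratios multiply. Hence $\mathcal G_w$ is a group of homeomorphisms, and inversion preserves length. Letting an element act on selected coordinates of a larger space does not increase its length.

For a continuous piecewise linear $h$ with $r$ breakpoints, the following maps have length at most $r$:

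- the shear $x_i\gets x_i+h(x_j)$, where $i\ne j$;
- the map $x_i\gets h(x_i)$, if $h$ is strictly increasing and its slope changes by a factor $\alpha^{\pm1}$ at each breakpoint.

**Lemma 7.** On any bounded set, an element of $\mathcal G_w$ of length $k$ is computed exactly by a leaky ReLU network of width $w$ and depth at most $2k$. It is also computed exactly by a ReLU network of width $w+1$ and depth $k$.

*Proof.* It suffices to treat one bend. With ReLU, $w$ neurons with large biases carry $x$, and one more computes $\ell(x)_+$.

With leaky ReLU $\sigma$, first let the ratio be $\lambda=\alpha^{\pm1}$, so that $a\cdot v\ne0$. Choose affine coordinates in which $y_1=\ell$, while $y_2,\dots,y_w$ are constant along $v$ and positive on the given set. Both $\sigma$ and the bend fix $y_2,\dots,y_w$. The bend sends $y_1$ to $y_1+(\lambda-1)(y_1)_+$. This equals $\sigma(y_1)/\alpha$ if $\lambda=1/\alpha$, and $-\sigma(-y_1)$ if $\lambda=\alpha$. A bend of ratio $1$ is a composition of two such bends. ∎

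We next run circuits inside $\mathcal G_w$. Storing two stacks of bits in two real coordinates is a device of Moore (1990) and Koiran et al. (1994). We need a version that also carries a small real displacement along unchanged.

**Definition 8 (Realization and layout).** Fix $0<\rho<1/2$. An element $\Phi\in\mathcal G_w$ *realizes* a map $\pi$ from $S\subset\mathbb Z^w$ to $\mathbb Z^w$ if
$$\Phi(z+u)=\pi(z)+u\qquad\text{for all }z\in S,\ |u|\le\rho.$$
A *layout* distributes $k$ named bits among $w$ ordered lists, which may be empty. Reading list $i$ as a binary number $z_i$ identifies $\{0,1\}^k$ with a rectangular block of $\mathbb Z^w$.

**Lemma 9.** Let $w\ge2$.

i) Moving the leading bit of one list to the front of another is realized with length at most $4$.

ii) Let $g$ have a circuit with $C$ gates. In any layout of the $k$ bits of $(y,y')$, the map $(y,y')\mapsto(y,y'\oplus g(y))$ is realized by some $\Phi$ of length $O((k+C)^3)$. Both the length and $\sup_x|\Phi(x)-x|$ are bounded independently of $\rho$.

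*Proof.* Let $h:\mathbb Z\to\mathbb Z$ have $r$ jumps. Extend it to be constant within distance $\rho$ of each integer and affine in between. The resulting shear realizes $z_i\gets z_i+h(z_j)$. It has length at most $2r$ and moves points by at most $\max|h|$. We use only such steps, extending each $h$ by constants outside the range that occurs. This gives the claims about $\rho$.

i) If lists $i$ and $j$ have $a\ge1$ and $a'$ bits, apply in order
$$z_j\gets z_j+2^{a'}\lfloor z_i/2^{a-1}\rfloor,\qquad z_i\gets z_i-2^{a-1}\lfloor z_j/2^{a'}\rfloor.$$

ii) Suppose lists $1$ and $2$ have $a\ge3$ and $a'$ bits, and let $\pi$ permute $\{0,\dots,7\}$. The steps
$$\begin{aligned}
z_2&\gets z_2+2^{a'}\lfloor z_1/2^{a-3}\rfloor,\\
z_1&\gets z_1+2^{a-3}(\pi-\mathrm{id})\big(\lfloor z_2/2^{a'}\rfloor\big),\\
z_2&\gets z_2-2^{a'}\pi^{-1}\big(\lfloor z_1/2^{a-3}\rfloor\big)
\end{aligned}$$
apply $\pi$ to the three leading bits of list $1$ and restore list $2$. Their total length is $O(1)$.

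We may assume $C\ge3$. Put $C$ zero bits at the front of list $1$, which does not change the lattice point, and then move all bits to list $1$. By moving bits to list $2$ and back, we can apply a reversible gate to any three consecutive bits with length $O(k+C)$. Exchanging neighboring bits is such a gate, so a gate on any three bits costs $O((k+C)^2)$. Run the gates of Proposition 4 and move the bits back to their lists. The extra bits end as leading zeros again. ∎

**Lemma 10.** Let $f$ be a target of size $s$. For some integer $\kappa=O(s^2)$, the function $\tilde f=\frac12\mathbf 1+2^{-\kappa}f$ is $1$-Lipschitz and maps $[0,2]^d$ into $[0,1]^m$. For every $n\ge2$ and $N=2^{n-1}$, a circuit with $\operatorname{poly}(s,n)$ gates computes a map $g:\{0,\dots,2^n-1\}^d\to\{0,\dots,2^n-1\}^m$ with
$$|2^{-n}g(z)-\tilde f(z/N)|\le1/N.\tag{1}$$

*Proof.* The target has at most $s$ affine maps, each with Lipschitz constant and bias at most $s2^s$. So all neuron values on $[0,2]^d$, and the Lipschitz constants of all compositions of consecutive layers, are at most $2^{O(s^2)}$. This gives $\kappa$. It also shows that rounding the parameters to $n+O(s^2)$ binary places changes $\tilde f$ by at most $2^{-n}$.

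The rounded network can be evaluated exactly at $z/N$ by $O(s)$ additions, multiplications and comparisons of numbers with $\operatorname{poly}(s,n)$ bits. Let $2^{-n}g(z)$ be the nearest allowed vector to the result. ∎

Passing from $f$ to $\tilde f$ increases the required $\log(1/\varepsilon)$ by $O(s^2)$. It therefore suffices to approximate $\tilde f$.

**Corollary 11.** Let $w=\max\{d,m,2\}$ and $0\le\xi<1$. Some $\Phi_\xi\in\mathcal G_w$ of length $\operatorname{poly}(s,n)$ has the following property. If $x\in[0,1]^d$ and $Nx+\xi\mathbf 1$ is within $\rho$ of $\mathbb Z^d$, then the first $m$ coordinates of $\Phi_\xi(x,0)$ are within $3/N$ of $\tilde f(x)$. The length of $\Phi_\xi$ and its values on the cube are bounded independently of $\rho$.

*Proof.* Pad the input and output of $g$ with zeros to $w$ coordinates. In Lemma 9, let list $i$ consist of the $n$ bits of $y'_i$ followed by the $n$ bits of $y_i$. Taking $y'=0$, we obtain $\Phi$ realizing $z\mapsto z+2^ng(z)$. Define $\Phi_\xi(x)=2^{-2n}\Phi(Nx+\xi\mathbf 1)$, where the shift acts on the first $d$ coordinates.

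If $Nx+\xi\mathbf 1$ is within $\rho$ of $z$, then $0\le z_i\le N+1<2^n$ and $|x-z/N|\le3/(2N)$. Moreover,
$$\Phi_\xi(x,0)=2^{-n}g(z)+2^{-2n}(Nx+\xi\mathbf 1,0),$$
and the last term has norm at most $1/(2N)$. Now use (1) and the Lipschitz bound. ∎

**Theorem 12.** For leaky ReLU and $1\le p<\infty$, the least efficient width in $L^p$ is $\max\{d,m,2\}$.

*Proof.* In Corollary 11, take $\xi=0$ and $n=O(\log(1/\varepsilon))$ with $3/N\le\varepsilon/2$. The error is at most $\varepsilon/2$ outside a set of measure $1-(2\rho)^d$. On that set it is bounded independently of $\rho$. For $\rho$ close to $1/2$, the $L^p$ error is thus at most $\varepsilon$. Lemma 7 gives the network, and Theorem 3 gives the lower bound. ∎

We now show that ReLU cannot do the same. A ReLU layer collapses segments onto the boundary of an orthant. Hanin & Sellke (2017) and Le & Phung (2019) use this to study level sets and decision regions, and Vallin et al. (2024) describe the layers as projections. We record it in the following form.

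**Lemma 13.** A ReLU network of width $w$ and depth $L$ is a uniform limit on the cube of maps
$$F=\Lambda\circ P_k\circ\dots\circ P_1\circ A_0,\qquad k=wL,\tag{2}$$
where $\Lambda$ and $A_0$ are affine and each $P_j(x)=x+\ell_j(x)_+v_j$ is a bend of $\mathbb R^w$ of ratio $0$. If $w=d$, we can take $A_0$ to be the identity.

*Proof.* Pad all hidden layers to width $w$, and perturb the square matrices to be invertible. A ReLU layer is the composition of the $w$ maps $y\mapsto y+(-y_i)_+e_i$, which are bends of ratio $0$. Conjugation by an invertible affine map preserves such bends. So all invertible affine maps can be moved to the output end. ∎

The map $P_j$ fixes the half-space $\{\ell_j\le0\}$. On $\{\ell_j\ge0\}$ it is affine, is constant along $v_j$, and takes values in the hyperplane $H_j=\{\ell_j=0\}$. The error bounds below are strict inequalities, so we may assume that $F$ has the form (2).

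**Lemma 14.** Let $F$ be a ReLU network of width $w$ and depth $L$.

i) Let $w=d\ge2$ and $f(x)=\min_iT^{n+1}(x_i)$. If $\|F-f\|_{L^1}<8^{-d}/4$, then $L>2^n/(6d^2)$.

ii) Let $w=m>d$ and $f(x)=(x_1,T^n(x_1),\dots,T^{(m-1)n}(x_1))$. If $\|F-f\|_{L^1}<2^{-n-1}$, then $mL+1>2^n/(6m)$.

*Proof.* Divide $[0,1]^w$ into cells of side $2^{-n}$. We claim that a hyperplane is at distance less than $2^{-n}$ from at most a fraction $3w2^{-n}$ of the cells. Write it as $a\cdot y=a_0$ with $|a|=|a_i|=1$. The center $c$ of such a cell satisfies $|a\cdot c-a_0|<\frac32w2^{-n}$. At most $3w$ centers in each column parallel to axis $i$ do so, which proves the claim.

i) Suppose $L\le2^n/(6d^2)$. Then at least half of the cells meet none of $H_1,\dots,H_k$. On such a cell, $F$ is constant along some direction $v$. Indeed, if some $\ell_j$ is positive there, take $v_j$ for the first such $j$. Otherwise $F$ is affine on the cell, and $d\ge2$ provides a direction.

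Normalize $|v|=1$ and rescale the cell to $[-\frac12,\frac12]^d$, where $f(u)=1-2|u|$. For $|u|\le\frac1{16}$, the point $u+\frac38v$ lies in the cell and $f(u)-f(u+\frac38v)\ge\frac12$. Since $F$ agrees at these two points, the mean error on the cell is at least $8^{-d}/2$. Hence $\|F-f\|_{L^1}\ge8^{-d}/4$.

ii) Since $d<w$, the image of $A_0$ lies in a hyperplane $H_0$. Each $P_j$ either fixes a point or sends it into $H_j$. So the image of $F$ lies in $\bigcup_{j=0}^k\Lambda(H_j)$, which is covered by $mL+1$ hyperplanes.

The map $T^n$ sends each dyadic interval of length $2^{-n}$ affinely onto $[0,1]$. By induction on the coordinates, $f(x)$ falls into every cell with the same probability when $x$ is uniform. If $mL+1\le2^n/(6m)$, then $|F(x)-f(x)|\ge2^{-n}$ with probability at least $1/2$. ∎

The remaining case is $d=m=1$ with width two. Such networks can oscillate exponentially often, as $T^n$ does. We show that they can do so only by repeating themselves. The argument resembles the counting of substrings in grammar compression (Charikar et al., 2005).

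**Lemma 15.** Let $F:[0,1]\to\mathbb R$ have the form (2) with $w=2$ and $k\ge1$. There is a family $\mathcal D$ of at most $k^4$ functions on $[-\frac12,\frac12]$ with the following property. Every interval in $[0,1]$ splits into at most $2k$ subintervals, on each of which $F$ is either affine or an affine reparametrization of a member of $\mathcal D$. The reparametrization may reverse orientation.

*Proof.* Let $H_0$ be a line containing the image of $A_0$, and put $\Psi_j=P_j\circ\dots\circ P_1\circ A_0$. For $i<j$, let $q_{ij}$ be the intersection of $H_i$ and $H_j$ whenever this is a single point.

Say that an interval *survives until time $j$* if, for every $j'\le j$, the function $\ell_{j'}\circ\Psi_{j'-1}$ does not take both positive and negative values on it. By induction, $\Psi_j$ then maps the interval affinely into one line $H_i$ with $i\le j$. Suppose an interval survives until time $j-1$ but not until time $j$. Then $\ell_j\circ\Psi_{j-1}$ has exactly one zero $x$ in it, and $\Psi_{j-1}(x)=q_{ij}$ for some $i<j$. To *cut* the interval is to split it at $x$. Both parts survive until time $j$.

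If the given interval survives until time $k$, then $F$ is affine on it. Otherwise cut it. Keep cutting the leftmost piece until it survives until time $k$, and do the same with the rightmost piece. The cutting times strictly increase on each side, so we obtain at most $2k$ pieces. On the two outer pieces, $F$ is affine.

An inner piece has endpoints cut at times $j<j'$, and it survives until time $j'-1$. Therefore $\Psi_{j'-1}$ maps it affinely onto the segment between
$$P_{j'-1}\circ\dots\circ P_j(q_{ij})\qquad\text{and}\qquad q_{i'j'}$$
for some $i<j$ and $i'<j'$. On this piece, $F$ is a reparametrization of $\Lambda\circ P_k\circ\dots\circ P_{j'}$ along that segment. This function depends only on $(i,j,i',j')$, and there are at most $k^4$ such tuples. ∎

**Lemma 16.** There is an absolute constant $c_0>0$ such that, for all $M\ge1$, every ReLU network of width two and depth $L\ge1$ with $\|F(x)-\cos(Mx^2)\|_{L^1}<1/50$ has $L\ge c_0M^{1/15}$.

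*Proof.* Put $\varepsilon_0=1/50$ and $k=2L$. The affine functions of $L^1$ norm at most $2$ on $[-\frac12,\frac12]$ have an $\varepsilon_0$-net of some absolute size $C_1$. Add this net to $\mathcal D$.

Divide $[0,1]$ into $W=2(k^4+C_1+1)$ equal intervals, and split each by Lemma 15. Let $\mu=1/(8kW)$. The pieces shorter than $\mu$ have total length at most $1/4$, and so do the pieces with mean error above $4\varepsilon_0$. Discard both kinds. Every piece has length at most $1/W$, so at least $W/2>|\mathcal D|$ pieces remain.

Parametrize a remaining piece as $c+\lambda u$ with $|u|\le\frac12$, and put $\phi(u)=M(c+\lambda u)^2$. For a suitable sign of $\lambda$, the function $\cos\phi$ is within $5\varepsilon_0$ of a member of $\mathcal D$ in $L^1$. Two pieces, with data $(c_1,\lambda_1,\phi_1)$ and $(c_2,\lambda_2,\phi_2)$, share a member. Hence
$$\int(\cos\phi_1-\cos\phi_2)^2\le2\int|\cos\phi_1-\cos\phi_2|\le\frac25.\tag{3}$$
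The first integrand equals
$$1+\tfrac12\cos2\phi_1+\tfrac12\cos2\phi_2-\cos(\phi_1+\phi_2)-\cos(\phi_1-\phi_2).$$

We claim that each of these four phases has a linear or quadratic coefficient of size at least $M\mu^3$. For the first three this follows from $|\lambda_i|\ge\mu$. The last has coefficients $M(\lambda_1^2-\lambda_2^2)$ and $2M(c_1\lambda_1-c_2\lambda_2)$. If $\big||\lambda_1|-|\lambda_2|\big|\ge\mu^2/2$, the quadratic coefficient is large enough. Otherwise we use $c_i\in[0,1]$ and $|c_1-c_2|\ge\mu$ to get
$$|c_1\lambda_1-c_2\lambda_2|\ge|c_1-c_2|\,|\lambda_1|-c_2\big||\lambda_1|-|\lambda_2|\big|\ge\mu^2/2,$$
and the linear coefficient is large enough.

Proposition 5 and (3) now give $1-3C_0(M\mu^3)^{-1/2}\le2/5$. Thus $M\le25C_0^2\mu^{-3}=O(k^{15})$. ∎

These bounds determine the efficient width for ReLU in all dimensions.

**Theorem 17.** For ReLU and $1\le p<\infty$, the least efficient width in $L^p$ is $\max\{d,m,2\}+1$. For fixed $d$ and $m$, there are targets of size $O(n)$ that need depth $2^{\Omega(n)}$ at width $\max\{d,m,2\}$. This holds for a constant error if $m\le d$, and for error $2^{-n-2}$ if $m>d$.

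*Proof.* The upper bound follows from the proof of Theorem 12 and the ReLU part of Lemma 7.

For the lower bound, the $L^p$ norm on the cube dominates the $L^1$ norm. If $d\ge\max\{m,2\}$, apply Lemma 14(i) to the first output. If $m>d$, apply Lemma 14(ii). Both targets have size $O(n)$.

Finally, let $d=m=1$ and $M=2^n\pi$. Then $\cos(Mx^2)=\cos(\pi T^n(x^2))$. The piecewise linear interpolant of $x^2$ at the multiples of $2^{-r}$ is $x-\sum_{j=1}^r4^{-j}T^j(x)$ (Yarotsky, 2017). Substitute it for $x^2$ with $r=O(n)$, and replace $\cos(\pi\,\cdot)$ by a fixed, sufficiently fine interpolant. This gives a target of size $O(n)$ that is uniformly within $1/100$ of $\cos(Mx^2)$. By Lemma 16, error below $1/100$ for this target requires depth $\Omega(2^{n/15})$. ∎

The same threshold holds if accuracy is required only outside a set of small measure, as in Vardi et al. (2022). Our construction gives that guarantee directly. Conversely, two more ReLU layers clip the outputs to $[-1,1]$ and turn that guarantee into an $L^1$ bound for the targets above.

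We turn to the uniform norm, where no inputs may be neglected. Since $\Phi_\xi^{-1}$ has the same length as $\Phi_\xi$, we can compute inside the input coordinates and then restore them exactly, even where the computed value is wrong. This is the principle of catalytic memory (Buhrman et al., 2014). Wrong values are outvoted using shifted grids, as in Lu et al. (2021), but here the vote must fit in a single coordinate.

**Lemma 18.** Let $d\ge2$, and let $f$ be a scalar target of size $s$. There is $\Theta\in\mathcal G_{d+1}$ of length $\operatorname{poly}(s,\log(1/\varepsilon))$ such that, for every $x\in[0,1]^d$,
$$\Theta(x,0)=(x,t)\quad\text{with}\quad|t-\tilde f(x)|\le\varepsilon.\tag{4}$$

*Proof.* Put $J=2d+\lceil2(d+2)/\beta\rceil$ and $\rho=\frac12-\frac1{4J}$. Choose the least $n$ with $3/N\le\eta:=\varepsilon/(2(d+2))$. For $0\le j<J$, let $u_j(x)$ be the first coordinate of $\Phi_{j/J}(x)$, where $\Phi_{j/J}\in\mathcal G_d$ comes from Corollary 11.

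Modulo one, the numbers farther than $\rho$ from $\mathbb Z$ form an interval of length $1/(2J)$. For each $i$, the number $Nx_i+j/J$ lies in it for at most one $j$. Thus $|u_j(x)-\tilde f(x)|\le\eta$ for all but at most $d$ indices $j$. Call the exceptional indices *bad* and the others *good*.

Let $\operatorname{clip}_\delta$ denote truncation to $[-\delta,\delta]$. The update
$$t\gets t+\beta\operatorname{clip}_\delta(x_1-t)$$
acts on the coordinate $t-x_1$ with slopes $1,\alpha,1$, so it has length at most two. Conjugating it by $\Phi_{j/J}$ gives an element of polynomial length that fixes $x$ and performs
$$t\gets t+\beta\operatorname{clip}_\delta(u_j(x)-t).$$

Suppose $|t-\tilde f(x)|\le E$, where $E\ge\varepsilon$. Set $\delta=E/(2(d+2))\ge\eta$ and perform these updates for $j=0,\dots,J-1$. We follow the quantity $D=(|t-\tilde f(x)|-2\delta)_+$.

- A bad step increases $D$ by at most $\beta\delta$.
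- A good step with $D>0$ moves $t$ toward $\tilde f(x)$ by exactly $\beta\delta$.
- A good step with $D=0$ leaves $t$ between its old value and $u_j(x)$, so $D$ stays zero.

If $D$ never vanished, its final value would be at most $E-(J-2d)\beta\delta\le0$, a contradiction. So $D$ vanishes at some time and ends at most $d\delta$. The error after the round is therefore at most $(d+2)\delta=E/2$. Starting from $t=0$ and $E=1$, we reach (4) in $\lceil\log_2(1/\varepsilon)\rceil$ rounds. ∎

When $d=1$, the circuit needs both available coordinates, and none is left for the vote. We instead build exponentially many exact copies of a small deformation of the plane. The tool is that a commutator acts only near the overlap of the two supports, much as commutators compute conjunctions in Barrington (1989).

**Definition 19 (Array).** Let $c$ be a homeomorphism of the plane with compact support in $(-\frac X2,\frac X2)\times(-\frac Y2,\frac Y2)$, and let $0\le a\le n$. The composition of the copies of $c$ translated by $(iX,jY)$, for $0\le i<2^a$ and $0\le j<2^{n-a}$, is an *$n$-array* of $c$ with periods $X,Y$. It is a *row* if $a=n$ and a *column* if $a=0$.

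**Lemma 20.** Any two $n$-arrays of $c$ are conjugate by an element of $\mathcal G_2$ of length at most $12n$.

*Proof.* Scale the periods to one, and choose $\rho$ so that $c$ is supported in $[-\rho,\rho]^2$. The element in Lemma 9(i) translates the support of each copy rigidly. Conjugating by it therefore changes $a$ by one. Pass to a column, which does not depend on $X$, then to a row, which does not depend on $Y$, and then to the required $a$. This takes at most $3n$ moves. ∎

Let $b$ be the trapezoid that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is affine in between. A *contraction* is a compactly supported homeomorphism $\varphi$ of $\mathbb R$ with $\varphi(y)=\alpha y$ near $0$. We consider two kinds of compactly supported homeomorphisms of the plane, both preserving the first coordinate.

- A *shear pattern of height $\theta$* is the identity for $|x|\ge2$ and equals $(x,y+\theta b(x))$ on the strip $|y|\le1$.
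- A *contraction pattern* equals $(x,\varphi(y))$ on the strip $|x|\le1$, for some contraction $\varphi$.

To *stretch* a map is to conjugate it by a positive diagonal matrix. Stretching preserves length and carries arrays to arrays.

**Lemma 21.** Let $n$ be a power of two. There is a contraction pattern, and for every real height there is a shear pattern, all of whose $n$-arrays lie in $\mathcal G_2$ and have length at most $K_n=O(n^2)$.

*Proof.* For a contraction $\varphi$ supported in $[-r,r]$, define
$$\psi_\delta(y)=\varphi\big(\varphi^{-1}(y-\delta)+\delta\big),\qquad c_{\varphi,\theta}(x,y)=\big(x,\psi_{\theta b(x)}(y)\big).$$
This is the commutator of $(x,\varphi(y))$ and $(x,y+\theta b(x))$. It is supported where $|x|\le2$ and $|y|\le r+|\theta|$. It provides both kinds of pattern.

- If $\varphi(y)=\alpha y$ on a large enough interval around $0$, then $\psi_\delta(y)=y-\beta\delta$ for $|y|\le1$ and $|\delta|\le|\theta|$. So $c_{\varphi,\theta}$ is a shear pattern of height $-\beta\theta$.
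- If $\theta>2r$, then $\psi_\theta=\varphi$ near $0$. So $c_{\varphi,\theta}$ is a contraction pattern.

For $n=1$, take $\varphi$ with successive slopes $1,\alpha^{-1},1,\alpha,1,\alpha^{-1},1$, at any desired scale. Then $c_{\varphi,\theta}$ has length at most $20$, and we can take $K_1=40$.

Now assume the statement for $n$, and let $\varphi$ belong to its contraction pattern. A vertical stretch makes the linear part of $\varphi$ as large as we wish. It therefore suffices to build, after any such stretch and for any $\theta$, a short $2n$-array of $c_{\varphi,\theta}$.

Take $X=6$. Take $Y>2(r+|\theta|)$ large enough to be a period for the contraction pattern, and put $R=2^n(X+Y)$. Let $V$ be the row, with period $X$, of the shear pattern of height $\theta/R$, stretched vertically by $R$. Let $U$ be the column, with period $Y$, of the contraction pattern, stretched horizontally by $R$. We compute $UVU^{-1}V^{-1}$ on each vertical line.

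If $|x-iX|\ge2$ for all $0\le i<2^n$, then $V$ fixes the line pointwise, and so does the commutator. Suppose instead that $|x-iX|<2$ for one such $i$. Then $U$ acts on the line as $\bar\varphi$, the composition of the copies of $\varphi$ centered at the points $jY$. On $[-R,R]$, which contains the support of $\bar\varphi$, the map $V$ acts as translation by $\delta=\theta b(x-iX)$. Hence $VU^{-1}V^{-1}$ acts as the copy of $\bar\varphi^{-1}$ translated by $\delta$. The commutator thus acts as the composition of the disjointly supported copies of $\psi_\delta$ centered at the points $jY$.

So the commutator is a $2n$-array of $c_{\varphi,\theta}$, of length at most $4K_n$. By Lemma 20 we can take $K_{2n}=4K_n+48n$, which gives $K_n=O(n^2)$. ∎

**Lemma 22.** The conclusion of Lemma 18 also holds for $d=1$.

*Proof.* Choose a power of two $n=O(\log(1/\varepsilon))$ with $2/N\le\varepsilon$. Let $S\subset\{0,\dots,2^n-1\}$ be a set whose indicator $\chi_S$ has a circuit with $\operatorname{poly}(s,n)$ gates. We claim that, for every $\theta$, some element of $\mathcal G_2$ of polynomial length acts on the strip $|y|\le1$ as
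$$y\gets y+\theta\sum_{i\in S}b(x-6i).\tag{5}$$

Take the shear pattern of height $\theta$ from Lemma 21, with periods $X=6$ and a large $Y>2$. Let $G$ be its row, translated up by $Y$. In coordinates where the periods are one, choose $\rho$ so that the pattern is supported in $[-\rho,\rho]^2$. Lemma 9 gives $\Phi$ realizing the permutation
$$(i,j)\mapsto(i,j\oplus\chi_S(i))\quad\text{of}\quad\{0,\dots,2^n-1\}\times\{0,1\}.$$
Then $\Phi^{-1}G\Phi$ consists exactly of copies of the pattern at $(i,0)$ for $i\in S$ and at $(i,1)$ for $i\notin S$. The latter copies miss the strip, which proves (5).

Let $g$ be as in Lemma 10, and start from the point $(3Nx,0)$. For each $e\in\{0,1\}$ and $0\le r<n$, apply (5), translated to the right by $3e$, with $\theta=2^{r-n}$ and
$$S=\{i:\ 2i+e<2^n\text{ and the bit of weight }2^r\text{ in }g(2i+e)\text{ is }1\}.$$
The functions $b(\cdot-3z)$, for $z\in\mathbb Z$, are nonnegative and sum to one. So the second coordinate stays in $[0,1]$ and ends at
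$$\sum_z2^{-n}g(z)\,b(3Nx-3z).$$
Only indices with $|x-z/N|<2/(3N)$ contribute. By (1), this is a convex combination of numbers within $2/N$ of $\tilde f(x)$. Finally, divide the first coordinate by $3N$. ∎

**Theorem 23.** In the uniform norm, width $d+m$ is efficient for leaky ReLU and width $d+m+1$ is efficient for ReLU. For $m=1$, the least efficient width is exactly $d+1$ for leaky ReLU. For ReLU it is exactly $3$ if $d=1$, and it is $d+1$ or $d+2$ if $d\ge2$.

*Proof.* Start from $(x,0)\in\mathbb R^{d+m}$. The maps of Lemmas 18 and 22 restore $x$ exactly, so we can apply one of them for each output coordinate in turn. This gives an element of $\mathcal G_{d+m}$ of polynomial length, and Lemma 7 turns it into a network for either activation. The lower bound for leaky ReLU is Theorem 3. The lower bound for ReLU follows from Theorem 17, since the uniform norm dominates the $L^1$ norm. ∎

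## 4 Conclusion

Minimum width theorems say which narrow networks can approximate every function, but not whether they can do so at a reasonable depth. We have shown that leaky ReLU networks are already efficient at the minimum universal width, both in $L^p$ for all dimensions and in the uniform norm for scalar outputs. In $L^p$, ReLU networks need exactly one more neuron per layer, and without it they can need exponential depth. Two cases remain open in the uniform norm. We do not know whether ReLU width $d+1$ is efficient for scalar outputs when $d\ge2$, and we have not determined the least efficient width for general vector outputs.
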